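# The integrality gap of the maximum b-matching problem in Euclidean spaces, with an application to the roommates problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tamir and Mitchell proved that the fractional maximum b-matching problem on points of the Euclidean plane has an integer optimal solution whenever the total capacity is even, and that this fails in three dimensions. We determine the order of the failure in every fixed dimension $d\ge3$. For at most $n$ points of diameter at most one, with even total capacity, the largest difference between the fractional and the integer optimum is $\Theta(n^{(d-3)/(d-1)})$ if $d$ is odd, and $\Theta(n^{(d-3)/(d-1)}/\log\log n)$ if $d$ is even. In particular, the difference is bounded in three dimensions and unbounded in four. The lower bounds use unit capacities. The same orders hold for the largest subsidy needed to stabilize the corresponding roommates game.

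*Keywords:* b-matchings; Integrality gap; Cyclic monotonicity; Roommates games

## 1. Introduction

Let $V$ be a finite set of points in the Euclidean space $R^d$. Each $v\in V$ has a positive integer capacity $b_v$, and we assume throughout that $\sum b_v$ is even. The maximum b-matching problem on the complete graph with node set $V$ is

$$\text{Maximize }\sum_{uv}|u-v|\,x_{uv}\quad\text{s.t. }\sum_{u\ne v}x_{uv}\le b_v\ \ \forall v\in V,\qquad x\ge0\text{ and integer.}\tag{1}$$

Omitting integrality gives the *fractional* problem, whose dual is

$$\text{Minimize }\sum_v b_vz_v\quad\text{s.t. }z_u+z_v\ge|u-v|\ \ \forall u\ne v,\qquad z\ge0.\tag{2}$$

Given $z$, we call $s(u,v)=z_u+z_v-|u-v|$ the *slack* of the edge $uv$. An edge of zero slack is *tight*. The *gap* of an instance is the optimal value of (2) minus that of (1). Let $\Gamma_d(n)$ be the supremum of the gap over instances in $R^d$ with at most $n$ points and diameter at most 1.

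Tamir and Mitchell [12] interpreted (2) as a median location problem in an extended metric space, and proved that $\Gamma_2(n)=0$. Their proof rests on a parity property of pairs of odd polygons. Carrus, Johnston, Pirahmad and Polyanskii [5] recently gave another proof and new applications, and pointed to a related theorem of Serdyukov. Fekete and Meijer [9] studied the different gap that arises when the median must lie in the original space.

In higher dimensions, a six-point example in [12] shows that $\Gamma_3(6)>0$. Rounding a half-integer solution gives $\Gamma_d(n)=O(n)$ without any geometry; compare the treatment of roommates markets by Chiappori, Galichon and Salanié [6]. We know of no earlier example showing that the gap is unbounded in a fixed dimension.

In this paper we prove that, for fixed $d$ and $n\to\infty$,

$$\Gamma_d(n)=\begin{cases}\Theta\big(n^{(d-3)/(d-1)}\big)&\text{if $d\ge3$ is odd,}\\[2pt] \Theta\big(n^{(d-3)/(d-1)}/\log\log n\big)&\text{if $d\ge4$ is even.}\end{cases}\tag{3}$$

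Thus the planar theorem extends to $R^3$ with an additive error of a constant times the diameter, and it has no such extension to $R^4$. Yet a parity obstruction persists in every even dimension, where it is worth a factor of order $\log\log n$.

Section 2 contains the examples. In Section 2.1 we obtain instances with a large gap from short sequences of cyclically monotone maps that carry a set in $R^{d-1}$ to its negative. For odd $d$ negation preserves orientation, and such sequences are easy to find (Section 2.2). For even $d$ it reverses orientation. In Section 2.3 we show that half of a grid of side $Q$ can nevertheless be negated by $O(\log\log Q)$ maps.

Section 3 contains the upper bounds. The short argument of Section 3.1 adapts Serdyukov's exchange of nearly parallel edges, introduced for the maximum traveling salesman problem (see [4]). In Section 3.2 we gain the factor $\log\log n$ by combining an orientation argument with Dorronsoro's theorem on affine approximation [7]. Section 4 treats the roommates game.

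We write $m=d-1$, so that the exponent in (3) is $1-2/m$. Implied constants depend only on $d$, unless stated otherwise.

## 2. Instances with a large gap

### 2.1. Monotone steps and odd cycles

A *configuration* is a finite family $X=(x_i:i\in I)$ of points in $R^m$. Let $\mu>0$. A pair $X,Y$ of configurations on the same index set is a *$\mu$-step* if $|x_i-x_j|^2\ge\mu$ and $|y_i-y_j|^2\ge\mu$ for $i\neq j$, and there are *potentials* $\varphi_i,\psi_i$ with

$$\varphi_i+\psi_i=|x_i-y_i|^2,\qquad \varphi_i+\psi_j\le|x_i-y_j|^2-\mu\quad(i\ne j).\tag{4}$$

This is cyclic monotonicity with a margin. It says that subtracting constants from the rows and columns of the matrix $(|x_i-y_j|^2)$ can make its diagonal zero and all other entries at least $\mu$.

The property is preserved by reversing the step, deleting indices, translating either configuration, or negating both. Scaling both by $\varepsilon$ multiplies $\mu$ by $\varepsilon^2$. If all entries of the matrix lie in $[A,A+E]$, we may normalize one $\varphi_i$ to equal $A/2$, and then (4) places all potentials in $[A/2-E,A/2+E]$.

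**Lemma 1.** *Let $X^0,\dots,X^k$, $k\ge1$, be configurations in the ball of radius $R$ about the origin, with each consecutive pair a $\mu$-step. Suppose that $x^k_i=-x^0_{\pi(i)}$ for all $i$, where the permutation $\pi$ consists of an even number $q>0$ of cycles, all of odd length. Then there is an instance in $R^{m+1}$ with $(2k+1)|I|$ points, unit capacities and diameter at most 1, whose gap is at least $c(k)\,q\mu/R^2$. Here $c(k)>0$ depends only on $k$.*

**Proof.** For $\xi,\eta\in R^m$, $\alpha,\beta>0$ and real $c,c'$, define two points of $R^m\times R$, with associated dual values, by

$$U(\xi,\alpha,c)=\Big(\alpha\xi,\ \tfrac12(\alpha|\xi|^2-\alpha-c)\Big),\qquad z_U=\tfrac12(\alpha|\xi|^2+\alpha-c),$$

$$W(\eta,\beta,c')=\Big(-\beta\eta,\ \tfrac12(\beta-\beta|\eta|^2-c')\Big),\qquad z_W=\tfrac12(\beta+\beta|\eta|^2+c').$$

Expanding gives

$$(z_U+z_W)^2-|U-W|^2=\alpha\beta|\xi-\eta|^2-(c-c')(\alpha+\beta).\tag{5}$$

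Fix a unit vector $e\in R^m$ and a sufficiently small $\varepsilon>0$ depending on $k$. Put

$$\xi^j_i=(j-k/2)\varepsilon e+\varepsilon^2x^j_i/R,\qquad c_j=(k/2-j)\varepsilon^2/2 .$$

The pair $(\xi^j_i),(\xi^{j+1}_i)$ is a $\mu'$-step with $\mu'=\varepsilon^4\mu/R^2$. Choose its potentials $\varphi^j_i,\psi^{j+1}_i$ to be $(1+O(\varepsilon))\varepsilon^2/2$. Define

$$\alpha^j_i=\frac{\varepsilon^2}{2\varphi^j_i}\ \ (j<k),\qquad \beta^j_i=\frac{\varepsilon^2}{2\psi^j_i}\ \ (j>0),\qquad \alpha^k_i=\beta^0_{\pi(i)}=\frac{c_0}{1-|\xi^k_i|^2}.$$

The nodes are $u^j_i=U(\xi^j_i,\alpha^j_i,c_j)$ and $w^j_i=W(\xi^j_i,\beta^j_i,c_j)$. Since $\xi^k_i=-\xi^0_{\pi(i)}$ and $c_k=-c_0$, both $u^k_i$ and $w^0_{\pi(i)}$ equal $(\alpha^k_i\xi^k_i,0)$, with dual value $\alpha^k_i$. We count them as one node. All the numbers $\alpha,\beta,z$ lie between positive constants depending on $k$.

The nodes $u^j_i$ with $j<k$ are close to $(0,-1/2)$, and the nodes $w^j_i$ with $j>0$ are close to $(0,1/2)$. Their dual values are close to $1/2$. Hence two nodes in the same one of these groups have slack at least $1/2$.

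Any other pair can be written as $u^j_i,w^l_{i'}$. We evaluate (5) for it.

* If $l<j$, it is at least a positive constant.
* If $l=j$, it is zero for $i=i'$, and at least $\alpha\beta\mu'$ otherwise.
* If $l>j$, it equals $\alpha\beta\big(|\xi^j_i-\xi^l_{i'}|^2-(l-j)(\varphi^j_i+\psi^l_{i'})\big)$. For $l=j+1$ this is zero if $i=i'$, and at least $\alpha\beta\mu'$ otherwise. For $l\ge j+2$ it is at least $\alpha\beta\varepsilon^2$, because $(l-j)^2-(l-j)\ge2$.

So $z$ is feasible, and the tight edges are exactly those of the paths $w^0_i,u^0_i,w^1_i,\dots,w^k_i,u^k_i$. Each path has $2k+1$ edges, and together they form $q$ disjoint odd cycles covering all nodes. As $\mu\le4R^2$, every other slack and every dual value is at least a constant times $\mu/R^2$.

The nodes are distinct points. Indeed, if $v$ and $v'$ coincided and $z_v\ge z_{v'}$, then both neighbors of $v$ would be tight to $v'$, giving a tight 4-cycle.

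The value $1/2$ on each tight edge is a fractional solution of weight $\sum z_v$. A matching falls short of $\sum z_v$ by the slacks of its edges plus the dual values of its uncovered nodes. Each of the $q$ cycles has a node that is uncovered or matched outside that cycle. This gives the bound on the gap. Finally, the diameter is at most 2, and we rescale. □

### 2.2. Odd dimensions

Let $m\ge2$, and consider configurations of distinct points of $Z^m$. We use $x,y$ as names for two different coordinates. A *move* applies one of the following operations to all points:

(M1) $x\leftarrow x\pm y$.

(M2) $x\leftarrow F(x)$, where $F$ is integer valued and strictly increasing on the values of $x$ that occur.

Restrictions and inverses of moves are moves. We check that *every move is a sequence of three $\mu_0$-steps*, for a constant $0<\mu_0\le1$, and that the intermediate configurations are larger by at most a constant factor.

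If $A$ is symmetric positive definite and $y_i=Ax_i$, then $(|x_i-y_j|^2)$ reduces by row and column constants to $\big((x_i-x_j)^TA(x_i-x_j)\big)$. The matrix $\left(\begin{smallmatrix}1&\pm1\\0&2\end{smallmatrix}\right)$ can be written as $PDP^{-1}=(PDP^T)(PP^T)^{-1}$, with $D$ positive diagonal. Multiplying on the left by $\mathrm{diag}(1,1/2)$ expresses (M1) as a product of three positive definite maps.

For (M2), interpolate $F$ linearly. Up to row and column constants, $(x-F(x'))^2$ equals $2\int_{x'}^x(F(\tau)-F(x'))\,d\tau$. This is zero when $x=x'$ and at least 1 otherwise. The other coordinates contribute their squared differences. Thus (M2) is a 1-step, and we append two identity steps.

**Theorem 2.** *For odd $d\ge3$, $\Gamma_d(n)=\Omega(n^{1-2/m})$, even for unit capacities.*

**Proof.** The moves $x\leftarrow x-y$, $y\leftarrow y+x$, $x\leftarrow x-y$ produce a quarter turn. Since $m$ is even, $3m$ moves negate all coordinates. Apply Lemma 1 to $\{0,\dots,Q-1\}^m$, with $Q$ even and $\pi$ the identity. The instance has $O(Q^m)$ points and gap $\Omega(Q^{m-2})$. □

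### 2.3. Even dimensions

Two further operations take $O(1)$ moves each.

*Shears.* Let $F$ be integer valued, and either nondecreasing or 2-Lipschitz on the values of $y$ that occur. To perform $x\leftarrow x\pm F(y)$, replace $y$ by $3y+F(y)$, add it to or subtract it from $x$, restore $y$, and cancel the term $3y$.

*Exchanging adjacent intervals.* Let $J,J'$ be adjacent integer intervals of values of $x$, with $J$ on the left, and suppose that $|y|<H/2$ for an integer $H$. Brackets denote indicators. Add $H[x\in J]-H[x\in J']$ to $y$. Add $|J'|\,[y>H/2]-|J|\,[y<-H/2]$ to $x$. Then restore $y$, using the new positions of the two intervals. All of this takes a bounded number of shears by threshold functions.

**Lemma 3.** *Let $m\ge3$ and $Q=2^P$, with $P$ sufficiently large. There are $Q^m/2$ points of $\{0,\dots,Q-1\}^m$ and a sequence of $O(\log P)$ moves carrying each of these points to its negative. All coordinates remain $O(Q)$.*

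**Proof.** Say that a permutation of the grid has *cost* $L$ and *error* $\eta$ if it can be carried out by $L$ moves, with coordinates $O(Q)$, on all but a fraction $\eta$ of the grid. Costs and errors add under composition, and are unchanged by inversion. It suffices to complement all $P$ bits of one coordinate $x$ with cost $O(\log P)$ and error $O(1/P)$. We can then do this for each coordinate and translate.

First consider the sequence

$$x\leftarrow x+Q[y\ge Q/2],\quad y\leftarrow y-\tfrac Q2[x\ge Q],\quad y\leftarrow 2y,$$
$$y\leftarrow y+(x\bmod2),\quad x\leftarrow x-(y\bmod 2),\quad x\leftarrow x/2.$$

It defines a permutation $T$, a discrete baker's map, of cost $O(1)$ and error zero. It transfers the leading bit of $y$ to the front of $x$, and the last bit of $x$ to the end of $y$.

The leading bit of $x$ is complemented by an exchange of intervals. The last bit is complemented by

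$$y\leftarrow2y,\quad y\leftarrow y+(x\bmod2),\quad x\leftarrow x+1-2(y\bmod2),\quad y\leftarrow y-1+(x\bmod2),\quad y\leftarrow y/2.$$

By alternating these operations with $T^{-1}$ or $T$, and then undoing the shifts, we can complement the first $j$ or the last $j$ bits at cost $O(j)$. The middle bits must be treated in parallel.

Let $\ell=\lceil2\log_2P\rceil$, $B=2^\ell$ and $K=\lfloor P/\ell\rfloor$. Write $x_k$ for the coefficient of $B^k$ in the base $B$ expansion of $x$. In the next two claims, $g$ is any map from digits to digits, and $\sigma\in\{-1,0,1\}$.

**Claim 1.** *For $J\subseteq\{3,\dots,K-5\}$, adding $f=\sum_{k\in J}B^kg(y_{k+\sigma})$ to $x$ modulo $Q$ has cost $O(\ell)$ and error $O(K/B)$.*

**Proof.** Exclude the points with $x+f\ge Q$, and those for which one of $y_0,\dots,y_{K-4}$ is zero. They form a fraction $O(K/B)$.

The number $f$ depends only on $\hat y=y\bmod(Q/B^3)$. Suppose that the highest digit in which two remaining values of $\hat y$ differ is in position $j$. Since the lower digits are nonzero, the values differ by at least $B^{j-1}$. The corresponding values of $f$ differ by less than $B^{j+2}$. So $f/B^3$ is an integer valued 1-Lipschitz function of $\hat y$.

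Apply $T^{3\ell}$. The new $y$ satisfies $\lfloor y/B^3\rfloor=\hat y$, and the last $P-3\ell$ bits of the new $x$ represent the old $\lfloor x/B^3\rfloor$. Add $f/B^3$ to $x$ by a shear. These bits do not overflow, so applying $T^{-3\ell}$ completes the addition. □

We denote this addition by $\langle x,k,+g(y_{k+\sigma})\rangle$, with the sum over $k\in J$ understood. A minus sign denotes its inverse.

**Claim 2.** *Let the elements of $J\subseteq\{3,\dots,K-6\}$ be at least 3 apart. Replacing $x_k$ by $(x_k+g(y_{k+\sigma}))\bmod B$ for all $k\in J$, with all other digits unchanged, has cost $O(\ell)$ and error $O(K/B)$.*

**Proof.** We cancel the carries by borrowing a third coordinate $u$ and later restoring it, a device familiar from reversible circuits [3]. Put $G_k=g(y_{k+\sigma})$ and $c_k=\lfloor(x_k+G_k)/B\rfloor$. Exclude the points with $x_{k+2}\in\{0,B-1\}$ or $u_{k+1}=B-1$ for some $k\in J$. In the operations below, no carry or borrow in $x$ then leaves a block of positions $k,k+1,k+2$.

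Let $E$ be the following sequence, in which each operation reads the current digits:

$$\langle u,k,+x_k\rangle,\ \ \langle u,k,+G_k\rangle,\ \ \langle x,k,+G_k\rangle,\ \ \langle u,k,-x_k\rangle,\ \ \langle x,k,-G_k\rangle .$$

Its only net effect is to add $\sum B^{k+1}c_k$ to $u$, which raises each $u_{k+1}$ by $c_k$. Now perform

$$\langle x,k+1,+u_{k+1}\rangle,\ \ E,\ \ \langle x,k+1,-u_{k+1}\rangle,\ \ E^{-1},\ \ \langle x,k,+G_k\rangle .$$

This restores $u$ and adds $\sum B^k(G_k-Bc_k)$ to $x$, as required. Claim 1 has been used thirteen times. □

On pairs of residues modulo $B$, the map $(\xi,\eta)\mapsto(-1-\xi,-1-\eta)$ is a product of two quarter turns and two additions of constants. Hence eight applications of Claim 2 complement both $x_k$ and $y_k$, or both $x_{k+1}$ and $y_k$, for all $k\in\{4,\dots,K-8\}$ in a given class modulo 4.

Do both, for the classes 0 and 2. Then $y$ is restored, and all bits of $x$ are complemented except for $O(\ell)$ at each end. We complement those at cost $O(\ell)$. The total error is $O(K/B)=O(1/P)$. □

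Lemma 1 is useful only for a bounded number of steps. We therefore run all stages of Lemma 3 at the same time, in separate boxes, and permute the boxes cyclically.

**Theorem 4.** *For even $d\ge4$, $\Gamma_d(n)=\Omega(n^{1-2/m}/\log\log n)$, even for unit capacities.*

**Proof.** Let $X^0,\dots,X^L=-X^0$ be the integer configurations of Lemma 3. By adding identity moves, arrange that $L=2h+1=\Theta(\log P)$. Let the integer $R=O(Q)$ bound the norms of all points, including those at the intermediate steps of the moves.

Define $\rho$ on $\{-h,\dots,h\}$ by $\rho(g)=-g$ for $g<0$, $\rho(g)=1-g$ for $g>0$, and $\rho(0)=-h$. It is the single cycle $-h,h,-h+1,h-1,\dots,-1,1,0$. Acting coordinatewise on $\{-h,\dots,h\}^m$, it has $L^{m-1}$ cycles of length $L$. Choose $j(g)\in\{0,\dots,L-1\}$ with $j(\rho g)\equiv j(g)+1\pmod L$, and consider the configuration

$$y_{g,i}=6Rg+(-1)^{j(g)}x_i^{j(g)},\qquad g\in\{-h,\dots,h\}^m.$$

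First replace $x^{j(g)}_i$ by $x_i^{j(g)+1}$, simultaneously for all $g$. This takes three $\mu_0$-steps. Indeed, the potentials within each box can be chosen to be at most $4R^2$, while squared distances between different boxes are at least $16R^2$.

Next exchange the intervals $[-3R,3R)$ and $[3R,6Rh+3R)$ in each coordinate. This translates box $g$ to position $-\rho g$. The point that started at $y_{g,i}$ is now at $-y_{\rho g,i}$. This is also true when $j(g)=L-1$, since $(-1)^LX^L=X^0$.

Lemma 1 now applies with $k=O(1)$, radius $O(LQ)$, and $L^{m-1}Q^m/2$ cycles of odd length $L$. The instance has $\Theta((LQ)^m)$ points and gap $\Omega((LQ)^{m-2}/L)$. Consecutive values of $P$ give sizes within a constant factor of each other, so the bound holds for all large $n$. □

## 3. Rounding fractional b-matchings

### 3.1. Arbitrary dimensions

Fix an instance of diameter at most 1 with positive gap, and an optimal solution $z$ of (2). For disjoint cycles $C,C'$, let $s(C,C')$ be the least slack of an edge joining them. The following reduction is standard.

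**Lemma 5.** *There is an even number of node disjoint odd cycles of tight edges such that, however they are divided into pairs, the gap is at most the sum of $s(C,C')$ over the pairs.*

**Proof.** By [12, Lemma 10], a metric instance with positive gap has a half-integer fractional optimum in which all capacity constraints are equalities. Choose one with the fewest noninteger components.

The corresponding edges are tight, and each node meets an even number of them. They contain no closed trail of even length, since alternately adding and subtracting $1/2$ along it would reduce their number. Hence they form node disjoint odd cycles. The number of cycles has the parity of $2\sum x_{uv}=\sum b_v$, so it is even.

Given a node of a cycle, alternately subtract and add $1/2$ around the cycle so that only this node loses a unit of degree. Do this at the two nodes attaining each $s(C,C')$, and add one unit on the edge between them. The result is an integer solution of weight $\sum b_vz_v-\sum s(C,C')$. □

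Let $S$ be the unit sphere of $R^d$. Suppose that $uv$ and $u'v'$ are tight, and let $a,a'\in S$ be the directions of $v-u$ and $v'-u'$. Since $|v'-u|+|v-u'|\ge a\cdot(v-u+v'-u')$, we have

$$s(u,v')+s(u',v)\le|v'-u'|(1-a\cdot a')\le\tfrac12|a-a'|^2.\tag{6}$$

**Theorem 6.** *For every $d\ge3$, $\Gamma_d(n)=O(n^{1-2/m})$.*

**Proof.** There is a $(1/m)$-Hölder map of $[0,1]$ onto the $m$-cube [11], and hence onto $S$. Select one edge direction from each cycle of Lemma 5, and select a preimage of each direction. Sort the preimages as $\tau_1\le\tau_2\le\cdots$, and pair consecutive cycles. By (6) and concavity, the gap is $O\big(\sum_i(\tau_{2i}-\tau_{2i-1})^{2/m}\big)=O(n^{1-2/m})$. □

### 3.2. Even dimensions

We use three published results.

(i) Every set of diameter at most 2 lies in a convex body of constant width 2 [8].

(ii) A convex body in $R^d$ of minimal width $w$ contains a ball of radius $\Omega(w)$ [8].

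(iii) For a function $f$ on $R^d$, let $\omega(x,r)=\min_A r^{-d-2}\int_{B(x,r)}|f-A|^2$, where the minimum is over affine functions. If $f$ is Lipschitz with compact support, then $\int_{R^d}\int_0^\infty\omega(x,r)\,\frac{dr}r\,dx=O(\int|\nabla f|^2)$ (Dorronsoro [7]).

The capacities play no further part in this section, and $b$ will denote a unit vector.

**Lemma 7.** *Let $d\ge4$ be even, let $\theta>0$ be sufficiently small in terms of $d$, and put $\nu=\min\{n,\theta^{-m}\}$. If $k$ node disjoint odd cycles of tight edges satisfy $s(C,C')\ge\theta^2$ for all $C\ne C'$, then*

$$k=O\!\left(\frac{\nu\,\big(1+\log(\theta^{-m}/\nu)\big)}{\log\log(1/\theta)}\right).$$

**Proof.** Put $K=\log(1/\theta)$ and $\lambda=\log K$. We will show that a larger family contains $d$ cycles that run side by side in general position. The determinant of their directions changes sign an odd number of times in one circuit, which is impossible.

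*Contacts.* Keep only the nodes of the cycles, and place one of them at the origin. We have $0\le z_v\le1$, and the union of the balls $B(v,1-z_v)$ has diameter at most 2. Enclose it in a body of constant width 2, and write the support function of this body as $|x|+t(x)$. Then $t$ is odd, and

$$a\cdot v-z_v\le t(a)\qquad\text{for all nodes $v$ and all }a\in S.\tag{7}$$

Both $|x|+t(x)$ and $|x|-t(x)$ are convex. Hence $p=\nabla t$ exists on $S$, where it is bounded and Lipschitz with absolute constants.

If $uv$ is a cycle edge and $a$ is the direction of $v-u$, call $(v,a)$ a *contact*. Each node has two contacts. The inequalities (7) for $(v,a)$ and $(u,-a)$ sum to an equality, so each is an equality. Thus the nonnegative function $t(x)+z_v|x|-x\cdot v$ vanishes at $a$, and

$$v=p(a)+z_va.$$

For two contacts $(v,a),(v',a')$, write $z=z_v$ and $z'=z_{v'}$, and let $\Delta$ denote the primed quantity minus the unprimed one. By (7),

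$$a\cdot\Delta v\le\Delta z\le a'\cdot\Delta v .\tag{8}$$

In particular $\Delta a\cdot\Delta v\ge0$. If the contacts belong to different cycles, then $\theta^2\le s(u,v')\le\Delta z-a\cdot\Delta v$. Adding the symmetric inequality gives $\Delta a\cdot\Delta v\ge2\theta^2$ in that case. We also note that for $w=p(a)+\zeta a$ and $w'=p(a')+\zeta'a'$,

$$\Delta a\cdot\Delta w=\Delta a\cdot\Delta v+\tfrac12(\zeta-z+\zeta'-z')|\Delta a|^2.\tag{9}$$

*Clusters.* Let $N(C)$ be the largest size of a $\theta$-separated set of contact directions of $C$. By (6), directions of different cycles are at least $2\theta$ apart. Hence $k\le\sum N(C)=O(\nu)$.

Put $\delta_j=\exp(-\sqrt K(20d)^j)$. There are $\Omega(\lambda)$ indices $j\ge0$ with $\delta_{j+1}>\theta$. As $j$ runs through them, the largest size of a $\delta_j$-separated set of directions of $C$ increases at most $N(C)$ times. So for some $j$ this size is the same at $j$ and $j+1$ for all but $O(\nu/\lambda)$ cycles. Discard the exceptions and put $\delta=\delta_j/2$.

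In a remaining cycle, every direction is within $\delta_{j+1}$ of a largest $\delta_j$-separated set. Its directions therefore fall into *clusters* of diameter at most $\delta^{19d}$, at mutual distance at least $\delta$. The negative of a cluster is a cluster. Note that $\theta\le\delta^{19d}$, and that $\delta$ is smaller than any fixed power of $1/K$.

Call a node, and its two contacts, *proper* if its two directions lie in different clusters. Each direction is then the *partner* of the other.

*Cells.* Apply (iii) to the coordinates of $f(x)=|x|\,p(x/|x|)$, cut off outside $B(0,4)$. By homogeneity, $\int_S\int_0^1\omega(a,r)\frac{dr}r\,da=O(1)$. Since $\log(1/\delta)\ge\sqrt K$, there is an $r\in[\delta^{18d},\delta^{17d}]$ with $\int_S\omega(a,4r)\,da=O(K^{-1/2})$.

A grid of cubes of diameter $r$ divides $S$ into $O(r^{-m})$ *cells*. Choose a point $x_\alpha$ in each cell $\alpha$, and put $\beta=K^{-1/(4d+8)}$. Call $\alpha$ *flat* if $f$ is uniformly within $\beta r$ of an affine map on $B(x_\alpha,3r)$.

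Both $f$ and its best affine approximations are $O(1)$-Lipschitz. So if $\alpha$ is not flat, then $\omega(a,4r)=\Omega(\beta^{d+2})$ for all $a\in S$ within $r$ of $x_\alpha$. It follows that only $O(K^{-1/4}r^{-m})$ cells are not flat.

A contact *lies in* the cell containing its direction. Let $n_\alpha$ be the number of remaining cycles with a proper contact in $\alpha$, and put $M=(r/\theta)^m$. Then $n_\alpha=O(M)$. Define the *density* $\kappa_\alpha=n_\alpha/(C_0M)$, where the constant $C_0$ is chosen so that $\log(1/\kappa_\alpha)\ge1$. Densities are not updated when further cycles are discarded.

Let $(v,a),(v',a')$ be proper contacts with $|\Delta a|\le r$ and with partners $b,b'$. Then

$$\Delta v=\Delta z\,a+O(r),\qquad |\Delta z|=O\big(r/\min\{|a-b|,|a'-b'|\}\big)=O(r/\delta).\tag{10}$$

The first relation holds because $p$ is Lipschitz, and it also holds with $a'$ in place of $a$. Substituting the latter version in $(a'-b)\cdot\Delta v\ge0$ gives $\Delta z\ge-O(r/|a'-b|)$. The upper bound on $\Delta z$ is symmetric.

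**Claim 1.** *Let $(v,a)$ be a proper contact in $\alpha$, let $e\perp a$ be a unit vector, and suppose that $|\zeta-z_v|\le\delta$ and $\sqrt\delta\le\sigma\le1$. Only $O(\sqrt\sigma M)$ cycles have a proper contact $(v',a')$ in $\alpha$ for which $e\cdot(p(a')+\zeta a')$ lies in a given interval of length $\sigma r$.*

**Proof.** We use a rescaled form of Minty's parametrization of monotone sets [10]. Let $\Pi$ be the projection onto $a^\perp$, and let $G$ multiply the $e$-coordinate by $\sqrt\sigma$. Take one such contact from each cycle, put $w'=p(a')+\zeta a'$, and form $y=G\Pi a'+G^{-1}\Pi w'$.

For two of these contacts, $|\Delta w|=O(|\Delta a|)$ and $|a\cdot\Delta a|\le r|\Delta a|$. Hence (9) and (10) give

$$|\Delta y|^2\ge|G\Pi\Delta a|^2+2\,\Pi\Delta a\cdot\Pi\Delta w\ge\tfrac\sigma2|\Delta a|^2+4\theta^2-O(\delta|\Delta a|^2)\ge4\theta^2 .$$

The points $y$ lie in an $m$-dimensional box with one side $2\sqrt\sigma r\ge\theta$ and the other sides $O(r)$. Comparing volumes proves the claim. □

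**Claim 2.** *Consider a family of cells of density at least $\kappa\ge1/K$. For each cell $\alpha$ of the family, let $a_\alpha$ be the direction of a proper contact in $\alpha$, and let $\zeta_\alpha$ satisfy $0\le\zeta_\alpha-z_v\le\delta$ for all proper contacts $(v,a)$ in $\alpha$. If the points $p(a_\alpha)+\zeta_\alpha a_\alpha$ lie in a ball of radius $\Lambda r$, $\Lambda\ge1$, then the family has $O(\Lambda^d\kappa^{-4d})$ cells.*

**Proof.** Let $E_\alpha$ consist of the points $p(a)+\tau a$, where $(v,a)$ is a proper contact in $\alpha$ and $\zeta_\alpha\le\tau\le\zeta_\alpha+r$. Its diameter is $O(r)$. By Claim 1, with $\sigma$ a small multiple of $\kappa^2$, its width is $\Omega(\kappa^2r)$ in every direction orthogonal to $a_\alpha$. The same then holds for unit vectors $e$ with $|e\cdot a_\alpha|$ below a small multiple of $\kappa^2$. It also holds for all other $e$, since $E_\alpha$ contains a segment of length $r$ parallel to $a_\alpha$. By (ii), the convex hull of $E_\alpha$ contains a ball of radius $\varrho=\Theta(\kappa^2r)$.

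Suppose that the balls for $\alpha$ and $\alpha'$ have centers within $\varrho$ of each other. Then there are $w\in E_\alpha$ and $w'\in E_{\alpha'}$ with

$$(a_{\alpha'}-a_\alpha)\cdot(w-w')\ge\varrho\,|a_{\alpha'}-a_\alpha|.$$

If $a,a'$ are the directions defining $w,w'$, then $(a'-a)\cdot(w-w')\le0$ by (9). So the left side is at most $2r|w-w'|=O(r^2)$, and $|a_{\alpha'}-a_\alpha|=O(r/\kappa^2)$. For a given $\alpha$ this leaves $O(\kappa^{-2d})$ cells $\alpha'$. Finally, all the centers are covered by $O(\Lambda^d\kappa^{-2d})$ sets of diameter $\varrho$. □

Call a cell *branching* if it contains a proper contact $(v,a)$ for which there is a proper contact $(\bar v,\bar a)$ with $|\bar a-a|\le r$, such that their partners $b,\bar b$ satisfy $|b-\bar b|\ge\delta/2$. The next claim is a discrete form of the codimension estimate for singularities of convex functions [1].

**Claim 3.** *There are $O(r^{-m}/K)$ branching cells of density at least $1/K$.*

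**Proof.** Choose $v,\bar v,a,b,\bar b$ for each such cell. Divide the cells into $O(\delta^{-12m})$ classes, within each of which $a,b,\bar b$ vary by at most $\delta^4$. Fix a class and one of its triples $a_0,b_0,\bar b_0$. For two cells of this class, (8) and (10) show that each of $a_0\cdot\Delta v$, $b_0\cdot\Delta v$ and $\bar b_0\cdot\Delta v$ equals

$$\Delta z+O(\delta^4|\Delta v|+r/\delta).$$

The triangle $a_0b_0\bar b_0$ has sides at least $\delta/2$ and circumradius at most 1, so its area is $\Omega(\delta^3)$. Hence the projection of $\Delta v$ on the span of $a_0-b_0$ and $a_0-\bar b_0$ has length $O(\delta|\Delta v|+r/\delta^4)$. If the complementary projection has length at most $r$, it follows that $|\Delta v|=O(r/\delta^4)$.

The nodes $v$ of the class are therefore covered by $O(r^{-(d-2)})$ balls of radius $O(r/\delta^4)$. Apply Claim 2 to each ball, taking for $\zeta_\alpha$ the largest dual value of a proper contact in $\alpha$. The total over all classes is $O(\delta^{-16d}K^{4d}r^{1-m})$. This suffices because $r\le\delta^{17d}$. □

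A *partner cell* of $\alpha$ is a cell containing the partner of a proper contact in $\alpha$.

**Claim 4.** *If $\alpha$ is not branching, then $\sum\kappa_\gamma^{4d+1}=O(1)$, where the sum is over its partner cells $\gamma$ of density at least $1/K$.*

**Proof.** Fix a proper contact $(v,a)$ in $\alpha$, with partner $b$. By two applications of (10), a common level $\zeta=z_v+O(r/\delta)$ satisfies the condition of Claim 2 for all partner cells.

Let $(v',a')$ be another proper contact in $\alpha$, with partner $b'$. Then $|b'-b|<\delta/2$, so (10) gives $|\Delta z|\,|a-b|=O(r)$. Hence

$$(p(b')+\zeta b')-(p(b)+\zeta b)=\Delta v-\Delta z\,b+(\zeta-z')(b'-b)=\Delta z\,(a-b)+O(r)=O(r).$$

By Claim 2, $O(\kappa^{-4d})$ partner cells have density at least $\kappa$. Now sum over dyadic values of $\kappa$. □

*Itineraries.* Discard each cycle having a proper contact in a cell that is not flat, or is branching, or has density below $1/K$. This removes $O(K^{-1/4}\theta^{-m})$ cycles.

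Let $W(C)=\sum\log(1/\kappa_\alpha)$, summed over the cells containing a proper contact of $C$. Each cluster meets $O(1)$ cells, so $\sum n_\alpha=O(\nu)$. By Jensen's inequality,

$$\sum_CW(C)\le\sum_\alpha n_\alpha\log(C_0M/n_\alpha)=O\big(\nu(1+\log(\theta^{-m}/\nu))\big).$$

Let $\varepsilon>0$ be a small constant, to be fixed below. Discard the cycles with $W(C)>\varepsilon\lambda$. Their number is within the bound of the lemma.

For a surviving cycle $C$, form a multigraph on its clusters. Join opposite clusters by a red edge. Join two clusters by a blue edge if they contain the two directions of some proper node. The red edges form a perfect matching, and the blue edges form a matching because no cell involved is branching.

Traversing $C$ gives a closed walk through all the clusters that uses red edges an odd number of times. A closed walk on a path uses every edge an even number of times, and a closed walk on a cycle uses all edges with the same parity. So the multigraph is an alternating cycle with an odd number $L$ of red edges.

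We can thus select proper nodes $v_1,\dots,v_L$ of $C$, where $v_i$ has directions $a_i,b_i$, such that these $2L$ directions lie in different clusters and

$$|a_{i+1}+b_i|\le\delta r\qquad(i\bmod L).\tag{11}$$

The sequence $\alpha_1,\gamma_1,\dots,\alpha_L,\gamma_L$ of the cells containing $a_1,b_1,\dots,a_L,b_L$ is the *itinerary* of $C$. Since $W(C)\le\varepsilon\lambda$, we have $L\le\varepsilon\lambda$ and $\prod\kappa_{\gamma_i}\ge K^{-\varepsilon}$.

There are $O(r^{-m})$ choices of $\alpha_1$, and $O(1)$ choices of $\alpha_{i+1}$ given $\gamma_i$. By Claim 4, the sum of $\prod\kappa_{\gamma_i}^{4d+1}$ over the itineraries with a given $L$ is at most $2^{O(L)}r^{-m}$. Hence the number of itineraries is $O(K^{C_1\varepsilon}r^{-m})$, where $C_1$ does not depend on $\varepsilon$.

**Claim 5.** *Let $\sigma=\beta^{1/d}$. Fewer than $\sigma^{1/3}M$ surviving cycles share any one itinerary.*

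**Proof.** Suppose otherwise, and let $C^0$ be one of these cycles. We choose $m$ more of them, $C^1,\dots,C^m$. For each of the $2L$ selected contacts $(v,a)$ of $C^0$, let $(v^j,a^j)$ be the corresponding contact of $C^j$, and put

$$X^j=p(a^j)+z_va^j-v.$$

When choosing $C^j$, take at each contact a unit vector $e$ orthogonal to $a,X^1,\dots,X^{j-1}$, and require that $|e\cdot X^j|\ge\sigma r/2$. By Claim 1 this excludes $O(L\sqrt\sigma M)$ cycles, which is fewer than $\sigma^{1/3}M$. So the choice is possible, and at all $2L$ contacts

$$|\det(a,X^1,\dots,X^m)|\ge(\sigma r/2)^m.\tag{12}$$

Fix one of these contacts, and put $D(a)=\det(a,a^1,\dots,a^m)$. Let $\Pi$ project onto $a^\perp$. By flatness there is a linear map $A$ of $a^\perp$, of norm $O(1)$, such that

$$\Pi(p(a')+z_va'-v)=A\Pi a'+O(\beta r)\qquad(a'\in S,\ |a'-a|\le r).\tag{13}$$

Consequently $\det(a,X^1,\dots,X^m)=D(a)\det A+O(\beta r^m)$. Since $\beta=\sigma^{m+1}$ and $D(a)=O(r^m)$, (12) gives $|D(a)|=\Omega(\sigma^mr^m)$ and $|\det A|=\Omega(\sigma^m)$. In particular, every eigenvalue of $A$ has modulus $\Omega(\sigma^m)$.

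Let $e\perp a$ be a unit vector. The function $t(x)+z_v|x|-x\cdot v$ is nonnegative and vanishes at $a$. Integrating its gradient from $a$ to $a+re$ by means of (13) yields $e\cdot Ae\ge-O(\beta)$. All real eigenvalues of $A$ are therefore positive, and $\det A>0$. Thus $D(a)$ has the sign of $\det(a,X^1,\dots,X^m)$.

Now let $b$ be the partner of $a$, and let $Y^j$ be the vectors defined at $(v,b)$ in the same way. With $\Delta v=v^j-v$ and $\Delta z=z_{v^j}-z_v$, we have

$$X^j=\Delta v-\Delta z\,a^j,\qquad Y^j=\Delta v-\Delta z\,b^j.$$

By (10), both $\Delta v$ and $\Delta z$ are $O(r/\delta)$. By (8), $(a-b)\cdot\Delta v=O(r^2/\delta)$. The reflection in $(a-b)^\perp$ therefore takes $a$ to $b$, moves $\Delta v$ by $O(r^2/\delta^2)$, and takes $X^j$ to $Y^j+O(\delta r)$. A reflection has determinant $-1$. By (12), $D(a)$ and $D(b)$ have opposite signs.

Finally, (11) holds in each of the $d$ cycles, so $D(a_{i+1})=(-1)^dD(b_i)+O(\delta r^m)$. Since $d$ is even, $D(a_{i+1})$ and $D(a_i)$ have opposite signs for every $i$ modulo $L$. But $L$ is odd, a contradiction. □

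Fix $\varepsilon\le1/4$ so small that $K^{C_1\varepsilon}\sigma^{1/3}\le K^{-\varepsilon}$. Counting both discarded and surviving cycles, we obtain

$$k=O\big(\nu(1+\log(\theta^{-m}/\nu))/\lambda+K^{-\varepsilon}\theta^{-m}\big).$$

If $\nu\ge K^{-\varepsilon/2}\theta^{-m}$, the second term is absorbed by the first. Otherwise $\log(\theta^{-m}/\nu)\ge\varepsilon\lambda/2$, and the lemma follows from $k=O(\nu)$. □

**Theorem 8.** *For even $d\ge4$, $\Gamma_d(n)=O(n^{1-2/m}/\log\log n)$.*

**Proof.** Pair the cycles of Lemma 5 greedily, always taking a remaining pair with the least $s(C,C')$. Let $k(\theta)$ be the number of cycles in pairs with $s(C,C')\ge\theta^2$. By the greedy rule, any two of these cycles satisfy the same inequality. Slacks between cycles are at most 2, so the gap is at most $\int_0^{\sqrt2}\theta\,k(\theta)\,d\theta$.

Put $\tau=n^{-1/m}$. Use Lemma 7 for $\theta\le\sqrt\tau$. For larger $\theta$, use the bound $k(\theta)=O(\theta^{-m})$ that follows from (6). Up to a constant factor, the integral is at most

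$$\frac1{\log\log n}\left(\int_0^\tau n\theta\,\big(1+m\log(\tau/\theta)\big)\,d\theta+\int_\tau^\infty\theta^{1-m}d\theta\right)+\int_{\sqrt\tau}^\infty\theta^{1-m}d\theta .$$

Since $m\ge3$, the first two integrals are $O(n^{1-2/m})$, and the last is $O(n^{(1-2/m)/2})$. □

Theorems 2, 4, 6 and 8 together prove (3).

## 4. The roommates problem

In the roommates game of [12], the value $f(U)$ of a coalition $U\subseteq V$ is the optimum of (1) on the nodes of $U$. Define the *subsidy* of the game as

$$\min\Big\{\sum_{v\in V}y_v:\ \sum_{v\in U}y_v\ge f(U)\ \ \forall U\subseteq V\Big\}-f(V).$$

This is the cost of stability of [2]. It is zero exactly when the core is nonempty. In the plane, with even total capacity, it is always zero by [12].

**Theorem 9.** *Fix $d\ge3$, and consider games on at most $n$ points of $R^d$, with diameter at most 1 and even total capacity. The supremum of the subsidy is $\Theta(n^{(d-3)/(d-1)})$ for odd $d$, and $\Theta(n^{(d-3)/(d-1)}/\log\log n)$ for even $d$. The same holds if all capacities are required to be 1.*

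**Proof.** If $z$ is optimal for (2), then $y_v=b_vz_v$ satisfies all coalition constraints, by weak duality. So the subsidy is at most the gap, and Theorems 6 and 8 give the upper bounds.

For unit capacities, the constraints for coalitions of one or two players are those of (2). The subsidy then equals the gap, and Theorems 2 and 4 give the lower bounds. □

## References

[1] G. Alberti, L. Ambrosio and P. Cannarsa, On the singularities of convex functions, *Manuscripta Mathematica* 76 (1992) 421–435.

[2] Y. Bachrach, E. Elkind, R. Meir, D. Pasechnik, M. Zuckerman, J. Rothe and J.S. Rosenschein, The cost of stability in coalitional games, in: *Algorithmic Game Theory*, Lecture Notes in Computer Science, Vol. 5814 (Springer, Berlin, 2009) 122–134.

[3] A. Barenco et al., Elementary gates for quantum computation, *Physical Review A* 52 (1995) 3457–3467.

[4] A. Barvinok, E.Kh. Gimadi and A.I. Serdyukov, The maximum TSP, in: G. Gutin and A.P. Punnen, eds., *The Traveling Salesman Problem and Its Variations* (Kluwer, Dordrecht, 2002) 585–607.

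[5] P. Carrus, G. Johnston, O. Pirahmad and A. Polyanskii, Max-sum matchings and intersecting homothets in the plane, arXiv:2612.49330.

[6] P.-A. Chiappori, A. Galichon and B. Salanié, The roommate problem is more stable than you think, CESifo Working Paper 4676, 2014.

[7] J.R. Dorronsoro, A characterization of potential spaces, *Proceedings of the American Mathematical Society* 95 (1985) 21–31.

[8] H.G. Eggleston, *Convexity* (Cambridge University Press, Cambridge, 1958).

[9] S.P. Fekete and H. Meijer, On minimum stars and maximum matchings, *Discrete and Computational Geometry* 23 (2000) 389–407.

[10] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Mathematical Journal* 29 (1962) 341–346.

[11] S.C. Milne, Peano curves and smoothness of functions, *Advances in Mathematics* 35 (1980) 129–157.

[12] A. Tamir and J.S.B. Mitchell, A maximum b-matching problem arising from median location models with applications to the roommates problem, *Mathematical Programming* 80 (1998) 171–194.
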